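# Age of Information versus Flow Time under Arbitrary Arrivals and Packet Sizes: The Exact Tradeoff for Age Ratios of at Least 4

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a source that sends updates to a destination over one preemptive channel, with adversarial generation times and sizes. The shortest remaining processing time policy (SRPT) minimizes the flow time of the updates, but its competitive ratio for the average age of information (AoI) is unbounded. Saurav and Vaze modified SRPT to obtain two policies, SRPT$^+$ and SRPT$^L$, with AoI ratios at most $4$ and $29$. We ask how much of the flow-time guarantee of SRPT can be kept alongside such an AoI guarantee.

For sizes in $[1,P]$, we show that any policy with flow-time ratio $\alpha$ and AoI ratio $\beta$ satisfies $(\alpha-1)\beta\ge P-1$, even if it is randomized and knows the input in advance. For every integer $\beta\ge4$, we give a deterministic causal policy that attains equality. In particular, the best flow-time ratio compatible with AoI ratio $4$ is exactly $(P+3)/4$. Allowing one random choice at time zero, we determine the tradeoff for every real $\beta\ge 4$. We also show that the AoI ratio of SRPT$^L$ for unrestricted sizes is exactly $3$. Finally, on a time-shared channel of speed $1+\epsilon$, with $0<\epsilon\le1$, the best AoI ratio compatible with a flow-time ratio independent of $P$ lies between $1/(3\epsilon)$ and $3/\epsilon$.

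## 1 Introduction

The flow time of a job is the time from its arrival to its completion. On a single preemptive server, SRPT minimizes the total flow time on every input, without knowledge of the future [8]. When the jobs are status updates, a second metric matters. The *age of information* (AoI) [3] is the age of the freshest update that the destination holds.

Many destinations need both metrics to be small. A news service or a vehicle monitor acts on the latest update, but also needs the complete record without much delay [1]. Flow time favors small updates, however old they are, while AoI favors fresh ones.

**Example 1.** Let $100$ updates of size $1$ be generated at time $0$, and one update of size $10$ at each of the times $10,20,\dots,90$. SRPT spends $[0,100]$ on the small updates. At time $100$ it has $9$ pending updates, and its AoI has reached $100$. A policy that sends each large update immediately keeps the AoI at most $20$ during this interval, but has $90$ pending updates at time $100$.

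Earlier work on the two metrics assumes random sizes. For i.i.d. exponential service times, Bedewy, Sun and Shroff [1] showed that preemptively serving the freshest update optimizes age and mean delay together. Talak and Modiano [10] let the designer also choose the service-time distribution, and proved a tradeoff in which delay, or its variance, diverges as the age approaches its infimum. In both works the scheduler does not see individual sizes. Liu, Huang, Li and Ji [4] considered known sizes, and observed in simulations that variants of SRPT have good AoI. Liu and Ji [5] studied a different tradeoff, between the age of updates and the response time of a separate stream of queries.

The closest work is that of Saurav and Vaze [7], who introduced the model with arbitrary generation times and sizes. They showed that the AoI ratio of SRPT is unbounded. They then kept its preemption rule, changed the rule for choosing an update on a free channel, and obtained SRPT$^+$ and SRPT$^L$, with AoI ratios at most $4$ and $29$. Both policies abandon obsolete updates, so neither has a flow-time guarantee. This leaves open whether a more careful modification of SRPT has a constant ratio for both metrics.

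**Contributions.** We show that no policy does, and we find the best possible compromise when the AoI ratio is at least $4$. Let all sizes lie in $[1,P]$, and let $\psi$ be the piecewise linear function with $\psi(k)=1/k$ at the positive integers.

- Every policy with AoI ratio $\beta\ge1$ has flow-time ratio at least $1+(P-1)\psi(\beta)\ge 1+(P-1)/\beta$ (Theorem 4). The bound covers randomized and offline policies, and uses stable periodic inputs with two sizes.
- For $\beta\ge4$ the bound is attained exactly (Theorem 8). The policy, called SRPT$^d$, uses the preemption rule of [7] with a new selection rule. It is deterministic for integer $\beta$. Otherwise its parameter is drawn at random at time zero.
- The same analysis lowers the bound for SRPT$^L$ from $29$ to $3$, and an example shows that $3$ is tight for unrestricted sizes (Theorem 10).
- With speed $1+\epsilon$, where $0<\epsilon\le 1$, any fixed AoI ratio below $1/(3\epsilon)$ still forces a flow-time ratio of $\Omega(P)$. If the channel can be time-shared, AoI ratio $3/\epsilon$ is compatible with flow-time ratio $1$ (Theorem 11).

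Thus the ratio-$4$ guarantee of [7] can be strengthened by a flow-time ratio of $(P+3)/4$, and by nothing smaller. For $\beta<4$ we do not determine the exact tradeoff.

## 2 System Model

We use the model of [7]. Update $i$ is generated at time $g_i$ and has size $s_i$, which is revealed at generation. We assume $0\le g_1\le g_2\le\cdots$, with finitely many updates in any bounded interval. The channel has unit speed and transmits one update at a time. A preempted update can be resumed later. An update is *pending* from its generation until it is *delivered*, that is, completely transmitted.

At a given instant, a delivery and the choice of the next update are handled first. New updates are then handled one at a time, in order of index. A policy is *causal* if it uses only the updates generated so far, and *offline* if it may use the whole input.

Let $\lambda^\pi(t)$ be the largest generation time of an update delivered by policy $\pi$ by time $t$, or $0$ if there is none. The AoI is $\Delta_\pi(t)=t-\lambda^\pi(t)$. Let $N_\pi(t)$ be the number of pending updates, and define
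$$A_\pi(T)=\int_0^T\Delta_\pi(t)\,dt,\qquad F_\pi(T)=\int_0^T N_\pi(t)\,dt .$$
Thus $F_\pi(T)$ is the total flow time accumulated by time $T$. The long-run averages are
$$\overline\Delta_\pi=\limsup_{T\to\infty}\frac{\mathbb E A_\pi(T)}{T},\qquad \overline N_\pi=\limsup_{T\to\infty}\frac{\mathbb E F_\pi(T)}{T},$$
where the expectation is over the random choices of $\pi$, if any.

Let $\overline\Delta^\star$ be the infimum of $\overline\Delta_\pi$ over all offline policies. The benchmark for flow time is SRPT, by Schrage's theorem [8]: for every input, policy $\pi$ and time $t$,
$$N_{\mathrm{SRPT}}(t)\le N_\pi(t).\tag{1}$$
This is the only earlier result that our proofs use.

**Definition 2.** For $P>1$, let $\mathbb I_P$ be the set of inputs whose sizes all lie in $[1,P]$. A policy $\pi$ is *$(\alpha,\beta)$-competitive* on $\mathbb I_P$ if every input in $\mathbb I_P$ satisfies
$$\overline N_\pi\le\alpha\,\overline N_{\mathrm{SRPT}}\qquad\text{and}\qquad \overline\Delta_\pi\le\beta\,\overline\Delta^\star .$$

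### Notations

We write $x^+=\max\{x,0\}$. For $y>0$, let $r^\pi(y)$ be the first time at which $\pi$ delivers an update generated at or after $y$. Let
$$r^{\min}(y)=\min\{g_i+s_i: g_i\ge y\}.$$
Each quantity is $\infty$ if no such update exists. For $\beta\ge1$ and $k=\lfloor\beta\rfloor$, let
$$\psi(\beta)=\frac{k+1-\beta}{k}+\frac{\beta-k}{k+1}=\frac{2k+1-\beta}{k(k+1)}.$$
By convexity, $\psi(\beta)\ge1/\beta$, with equality at integers.

## 3 General Expression for Average AoI

The next lemma is a finite-horizon form of the area decomposition and the lower bound used in [7].

**Lemma 3.** For every policy $\pi$ and every $T>0$,
$$A_\pi(T)=\int_0^T\big(\min\{r^\pi(y),T\}-y\big)\,dy\ \ge\ A^{\min}(T):=\int_0^T\big(\min\{r^{\min}(y),T\}-y\big)\,dy .$$

*Proof.* For $0<y\le t$, we have $\lambda^\pi(t)<y$ exactly when $t<r^\pi(y)$. Hence $\Delta_\pi(t)$ is the measure of $\{y\in(0,t]:t<r^\pi(y)\}$. Integrating over $t$ and exchanging the integrals gives the identity. Update $i$ cannot be delivered before $g_i+s_i$, so $r^\pi\ge r^{\min}$. ∎

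In particular, a policy with $\mathbb E A_\pi(T)\le\beta A^{\min}(T)$ for all $T$ has AoI ratio at most $\beta$.

## 4 Lower Bound for All Policies

In Example 1, each large update that is sent early leaves a backlog of small ones. Such a backlog can be made costly by following it with a stream of small updates that keeps the channel busy. This is a standard device in flow-time lower bounds; see, for example, [6].

Here the stream must be long enough to dominate the flow time, yet short enough to contribute almost nothing to the AoI. We meet both requirements by accumulating the large updates over many short bursts.

**Theorem 4.** Let $P>1$ and $\beta\ge1$. If a policy, possibly randomized and offline, is $(\alpha,\beta)$-competitive on $\mathbb I_P$, then
$$\alpha\ \ge\ 1+(P-1)\psi(\beta)\ \ge\ 1+\frac{P-1}{\beta}.$$

*Proof.* Let $k=\lfloor\beta\rfloor$, and let $n$ be a large even integer. Constants in $O(\cdot)$ may depend on $P$ and $k$. The input is periodic with period $T_n=n^5+2n^6$. Measuring time from the start of a period, it has three phases.

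1. *Build phase*, $[0,n^5)$. At each multiple of $n^3$, a burst of $n^3$ unit-size updates is generated. At every multiple of $n^2$ that is not a multiple of $n^3$, one *large* update of size $P$ is generated. There are $n^2$ bursts and $m=n^3-n^2$ large updates.
2. *Hold phase*, $[n^5,n^5+n^6)$. One unit update is generated at every integer time.
3. *Drain phase*, $[n^5+n^6,T_n)$. One unit update is generated at every even time.

*The AoI benchmark.* Consider the policy that sends one update of each burst, and every update outside the bursts, immediately at generation. This is feasible when $n^2\ge P$. In the build phase, each of the $n^3$ slots of length $n^2$ contributes at most $n^4/2+Pn^2$ to the AoI integral. From time $n^5+1$ to the end of the period, the AoI is at most $3$. Therefore
$$T_n\overline\Delta^\star\le n^7/2+O(n^6).\tag{2}$$

*The flow-time benchmark.* Consider the non-idling policy that sends unit updates one after another, with priority over large ones. It has at most $2n^3$ pending updates in the build phase, and at most $m+1\le n^3$ in the hold phase. It clears the large updates within the first $O(n^3)$ time units of the drain phase, and ends the period with no pending update. By (1),
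$$T_n\overline N_{\mathrm{SRPT}}\le n^9+O(n^8).\tag{3}$$

*An arbitrary schedule.* Fix any schedule and any period. Let $A$ and $F$ be the integrals of the AoI and of the number of pending updates over this period. Let $D$ be the number of large updates of this period that are delivered by time $n^5$.

Cut the build phase at the burst times and at the generation times of these $D$ updates. This gives $n^2+D$ intervals, with lengths $\ell_in^2$, where the $\ell_i$ are positive integers that sum to $n^3$. Inside each interval, no delivered update was generated after its left endpoint. Hence $A\ge\frac{n^4}{2}\sum_i\ell_i^2$.

Every integer $\ell$ satisfies $(\ell-k)(\ell-k-1)\ge0$, that is, $\ell^2\ge(2k+1)\ell-k(k+1)$. Thus
$$\frac{2A}{n^7}\ \ge\ 2k+1-k(k+1)\Big(\frac1n+\frac D{n^3}\Big).\tag{4}$$

Now take a time $t$ in the hold phase. Let $D(t)\ge D$ be the number of large updates of this period delivered by $t$. At least $t$ unit updates have been generated in this period, and at most $t-PD(t)$ of them have been delivered. So the number of pending updates is at least
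$$PD(t)+m-D(t)\ \ge\ m+(P-1)D.$$
Integrating over the hold phase gives
$$\frac F{n^9}\ \ge\ 1-\frac1n+(P-1)\frac D{n^3}.\tag{5}$$

Eliminating $D$ from (4) and (5),
$$\frac{2A}{n^7}+\frac{k(k+1)}{P-1}\Big(\frac F{n^9}-1\Big)\ \ge\ 2k+1-O(1/n).$$
This inequality is linear in $A$ and $F$, and holds in every period of every schedule. We may therefore average it over the periods and take expectations. Applying Definition 2 together with (2) and (3), and letting $n\to\infty$, we get
$$\beta+\frac{k(k+1)}{P-1}(\alpha-1)\ \ge\ 2k+1 ,$$
which is the claim. ∎

**Remark 5.** The average load of these inputs tends to $3/4$. Simultaneous generation is not essential: spreading each burst over the following half unit of time changes only lower-order terms. Also, the theorem shows that a flow-time optimal policy has unbounded AoI ratio for every $P>1$. This extends the example for SRPT in [7].

## 5 SRPT$^d$ Policy

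On the input above, sending every $k$-th large update early gives AoI ratio about $k$ and flow-time ratio about $1+(P-1)/k$. This suggests that each new update should earn an allowance of $d=(P-1)/k$, to be spent on sending a fresh update ahead of smaller ones.

Fix $d>0$. Update $i$ is *marked* if
$$s_i\le 1+d\,(i-j),\tag{6}$$
where $j$ is the last marked update before $i$, and $j=0$ if there is none. The marks depend only on the input. SRPT$^d$ departs from SRPT only when the channel is free and the destination has nothing as recent as the last mark.

**Algorithm 1: SRPT$^d$ Policy.**

1. When update $i$ is generated, mark it if (6) holds. If an update is under transmission and its remaining size is at least $s_i$, preempt it and transmit $i$.
2. When the channel is free and some update is pending, let $j$ be the last marked update.
   - (a) If $j$ exists and no update $i\ge j$ has been delivered, transmit the smallest update $i\ge j$.
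   - (b) Otherwise, transmit the pending update with the least remaining size.

Ties in step 2 are broken by any fixed rule.

**Example 6.** Let $d=1$, and let the updates $(g_i,s_i)$ be $(0,2)$, $(1,1.5)$, $(1.2,4)$ and $(1.5,3)$. The thresholds in (6) are $2,2,2,3$, so updates $1$, $2$ and $4$ are marked. Update $1$ is not preempted, and is delivered at time $2$. Step 2(a) then selects update $4$, although update $2$ is smaller. Afterwards, step 2(b) sends updates $2$ and $3$.

A *run* lasts from a selection in step 2 until the next delivery. A run started by step 2(a) is a *priority run for the mark $j$*. An update *belongs* to the run in progress when it is generated or, if the channel is idle, to the run that it starts. A pending update is *waiting* if it is not under transmission.

**Lemma 7.** SRPT$^d$ has the following properties.

1. Within a run, the remaining size of the update under transmission falls at unit rate and never jumps upwards. The update delivered at the end has the largest index among those transmitted in the run.
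2. The run to which update $i$ belongs ends by time $g_i+s_i$.
3. Each mark $j$ has at most one priority run. That run starts with an update of size at most $s_i$, for every $i\ge j$ generated so far, and delivers an update with index at least $j$.

*Proof.* A preempting update is newer than the preempted one, and is no larger than its remaining size. This gives property 1. Just after update $i$ is generated, the update under transmission has remaining size at most $s_i$. This gives property 2.

When a priority run for $j$ starts, no update $i\ge j$ has been delivered. By property 1, none has been transmitted at all. The run starts with the smallest of them and delivers an index at least $j$, after which step 2(a) cannot apply to $j$ again. ∎

We can now match the lower bound.

**Theorem 8.** Let $P>1$ and $\beta\ge4$. A (possibly randomized) policy that is $(\alpha,\beta)$-competitive on $\mathbb I_P$ exists if and only if
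$$\alpha\ge1+(P-1)\psi(\beta),$$
and it can be taken to be causal. If $\beta$ is an integer, the deterministic policy SRPT$^d$ with $d=(P-1)/\beta$ attains the bound.

The proof rests on the following two estimates.

**Lemma 9.** Let $d>0$, and let $\pi$ be SRPT$^d$. For every input in $\mathbb I_P$ and every $T>0$:

1. $F_\pi(T)\le(1+d)F_{\mathrm{SRPT}}(T)+\frac12$.
2. $A_\pi(T)\le k\,A^{\min}(T)$ for every integer $k\ge4$ with $P\le1+kd$.

*Proof.* See Appendix A. ∎

*Proof of Theorem 8.* Necessity is Theorem 4. For sufficiency, let $k=\lfloor\beta\rfloor$. At time zero, choose $d=(P-1)/k$ with probability $k+1-\beta$, and $d=(P-1)/(k+1)$ otherwise. Then run SRPT$^d$. The choice is deterministic when $\beta$ is an integer.

Since $\mathbb E d=(P-1)\psi(\beta)$, Lemma 9 gives
$$\mathbb EF_\pi(T)\le\big(1+(P-1)\psi(\beta)\big)F_{\mathrm{SRPT}}(T)+\tfrac12,\qquad \mathbb EA_\pi(T)\le\beta A^{\min}(T).$$
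Divide by $T$, let $T\to\infty$, and apply Lemma 3. ∎

## 6 SRPT$^L$ Policy

The policy SRPT$^L$ of [7] has the same preemption rule as Algorithm 1. On a free channel it starts the newest update, and idles if that update has already been delivered. It therefore behaves like Algorithm 1 with every update marked and step 2(b) replaced by idling.

**Theorem 10.** For arbitrary sizes, SRPT$^L$ satisfies $A_{\mathrm{SRPT}^L}(T)\le3A^{\min}(T)$ for all $T$. Its competitive ratio for average AoI, taken over all inputs, is exactly $3$.

*Proof.* See Appendix B. ∎

## 7 Speed Augmentation

A slightly faster server often removes strong lower bounds in online scheduling [2]. In this section the policy has a channel of speed $1+\epsilon$, whose rate it may divide among transmissions. Both benchmarks keep speed $1$.

**Theorem 11.** Let $0<\epsilon\le1$.

1. Some deterministic causal policy with speed $1+\epsilon$ is $(1,3/\epsilon)$-competitive for arbitrary sizes.
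2. Fix $0<\beta<1/(3\epsilon)$. If a policy with speed $1+\epsilon$, possibly randomized and offline, is $(\alpha,\beta)$-competitive on $\mathbb I_P$, then, as $P\to\infty$,
$$\alpha\ge(1-o(1))\Big(\frac1{3\beta}-\epsilon\Big)^2\frac P{24}.$$

*Proof.* See Appendix C. ∎

## 8 Conclusions

With arbitrary arrivals and sizes, a constant AoI ratio cannot be combined with a constant flow-time ratio, even offline. For sizes in $[1,P]$ and AoI ratio $\beta\ge4$, the best flow-time ratio is exactly $1+(P-1)\psi(\beta)$. In this range, knowing the future does not improve the tradeoff, and for integer $\beta$ neither does randomization. The exact tradeoff for $\beta<4$ remains open, as does the best constant between $1/3$ and $3$ in Theorem 11.

## A Proof of Lemma 9

### A.1 $F_\pi(T)\le(1+d)F_{\mathrm{SRPT}}(T)+\frac12$

The classical analysis of SRPT shows that it keeps as much of the remaining work as possible in its largest jobs [9]. We show that SRPT$^d$ does the same, up to $d$ per update.

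At a given moment, let $a_i$ and $o_i$ be the remaining sizes of update $i$ under $\pi=\mathrm{SRPT}^d$ and under SRPT. Sums range over the updates pending in the respective schedule. Neither policy idles while an update is pending, so $\sum a_i=\sum o_i=:V$.

**Proposition 12.** At every moment and for every $\theta\ge0$,
$$\Phi_\theta:=\sum(a_i-\theta)^+-\sum(o_i-\theta-d)^+\ \ge\ 0 .$$

*Proof.* We use induction on the number $n$ of updates generated so far. The case $n=0$ is trivial. Fix a moment at which $n$ updates have been generated. Let $\theta_0$ be the least remaining size of a waiting update under $\pi$, with $\theta_0=\infty$ if none is waiting.

*Case 1: $\theta\ge\theta_0$.* Take a waiting update with remaining size $\theta_0$. It has been waiting without interruption since the generation of some update $i\le n$, which is either that update itself or the last one to preempt it. In both cases
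$$1\le s_i\le\theta_0\le\theta.$$

Generating an update of size $s$ increases $\Phi_\theta$ by
$$\gamma(s)=(s-\theta)^+-(s-\theta-d)^+ ,$$
which is nonnegative and nondecreasing in $s$. By induction, $\Phi_\theta\ge0$ just before update $i$ is generated, and hence also just after. From then on, $\Phi_\theta$ can decrease only while $\pi$ transmits an update with remaining size above $\theta$, and it does so at rate at most $1$.

By Lemma 7, this cannot happen in the following runs:

- the rest of the run to which $i$ belongs, since the remaining size there is at most $s_i$;
- a later run started by step 2(b), since an update with remaining size $\theta_0$ was available;
- a later priority run for a mark $j\le i$, since it starts with size at most $s_i$.

Each mark $j\in(i,n]$ has at most one priority run, and that run starts with size at most $s_j$. The total decrease of $\Phi_\theta$ is therefore at most the sum of $(s_j-\theta)^+$ over these marks.

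We show that the updates generated after $i$ make up for this decrease. Fix a mark $j\in(i,n]$. Let $j^-$ be the previous mark, or $0$ if there is none, and let $h=\max\{i,j^-\}$. By (6),
$$s_j-d(j-j^-)\le1,\qquad\text{and}\qquad s_l>1+d(l-j^-)\ge s_j-d(j-l)\quad\text{for } j^-<l<j.\tag{7}$$
Using the monotonicity of $\gamma$ and telescoping,
$$\sum_{l=h+1}^{j}\gamma(s_l)\ \ge\ \sum_{l=h+1}^{j}\gamma\big(s_j-d(j-l)\big)\ =\ (s_j-\theta)^+-\big(s_j-d(j-h)-\theta\big)^+ .$$
The last term is zero. Indeed, by (7), $s_j-d(j-h)$ is at most $1\le\theta$ if $h=j^-$, and is less than $s_i\le\theta$ if $h=i>j^-$. The ranges $(h,j]$ for different marks are disjoint subsets of $(i,n]$. Hence $\Phi_\theta\ge0$.

*Case 2: $\theta<\theta_0$.* Let $N$ be the number of updates pending under $\pi$, and let $q$ be the number of updates with $o_i>\theta+d$. If $q=0$, the claim is immediate. If $q\ge N$, then
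$$\sum(a_i-\theta)^+\ \ge\ V-N\theta\ \ge\ V-q(\theta+d)\ \ge\ \sum(o_i-\theta-d)^+ .$$

Otherwise $1\le q\le N-1$. Then $\theta_0$ is finite, and at least $N-1$ updates have $a_i\ge\theta_0$. Raising $\theta$ to $\theta_0$ lowers the first sum in $\Phi_\theta$ by at least $(N-1)(\theta_0-\theta)$. It lowers the second sum by at most $q(\theta_0-\theta)$. Thus $\Phi_\theta\ge\Phi_{\theta_0}\ge0$, by Case 1. ∎

Take $\theta=1$ in Proposition 12, and subtract both sums from $V$. This gives
$$\sum\min\{a_i,1\}\ \le\ \sum\min\{o_i,1+d\}.$$
Let $e_\pi=\sum(1-a_i)^+$ and $e_{\mathrm{SRPT}}=\sum(1-o_i)^+$. The left side equals $N_\pi-e_\pi$, and the right side is at most $(1+d)N_{\mathrm{SRPT}}-e_{\mathrm{SRPT}}$. Hence
$$N_\pi(t)\le(1+d)N_{\mathrm{SRPT}}(t)+e_\pi(t)-e_{\mathrm{SRPT}}(t).\tag{8}$$

All sizes are at least $1$, so neither policy preempts an update whose remaining size is below $1$. Each delivered update thus contributes exactly $1/2$ to the integral of the corresponding $e$. At most one undelivered update contributes, and it contributes at most $1/2$. By (1), SRPT has delivered at least as many updates as $\pi$ by time $T$. Therefore $\int_0^T(e_\pi-e_{\mathrm{SRPT}})\,dt\le1/2$, and integrating (8) completes the proof. ∎

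### A.2 $A_\pi(T)\le kA^{\min}(T)$

Delete all updates generated at or after $T$, and add an update of size $0$ at time $T$. This changes neither $A_\pi(T)$ nor $A^{\min}(T)$. The new update is marked and is delivered at time $T$, so $r^{\min}(y)\le r^\pi(y)\le T$ for $y\le T$. Neither Lemma 7 nor the argument below requires sizes to be at least $1$.

Call a run *marked* if a marked update belongs to it, and number the marked runs $p=1,\dots,R$. For marked run $p$, let $j_p$ be its last marked update, let $\ell_p=g_{j_p}$, and let $\ell_p+w_p$ be the time at which the run ends.

If an update $i\ge j_p$ has been delivered by that time, set $L_p=0$. Otherwise the next run is the priority run for $j_p$, and $L_p$ is its length. In both cases, an update $i\ge j_p$ is delivered by time $\ell_p+w_p+L_p$.

Let $M_p=\max\{w_p,L_p\}$. By Lemma 7, $M_p\le s_{j_p}\le P$. Set all of these quantities to $0$ for $p=0$. Note that $\ell_R=T$ and $M_R=0$.

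We will prove that, for every $p\geq 1$,
$$\int_{\ell_{p-1}}^{\ell_p}\big(r^\pi(y)-y\big)\,dy+\frac{M_{p-1}^2-M_p^2}{2}\ \le\ k\int_{\ell_{p-1}}^{\ell_p}\big(r^{\min}(y)-y\big)\,dy.\tag{9}$$
Summing (9) over $p$ and applying Lemma 3 then gives the result.

Fix $p$, and shift time so that $\ell_{p-1}=0$. Write
$$Y=\ell_p,\qquad (w,L,M)=(w_p,L_p,M_p),\qquad (w',L',z)=(w_{p-1},L_{p-1},M_{p-1}).$$
Since runs follow one another, $Y\ge w'$ and $Y+w\ge w'+L'\ge z$. Define
$$I=\int_0^Y\big(r^{\min}(y)-y\big)\,dy,\qquad J=\int_0^Y(Y+w-y)\,dy=\frac{Y^2}2+Yw .$$
We have $r^\pi(y)\le Y+w+L$ on $(0,Y]$. So it suffices to prove
$$\Lambda:=J+YL+\frac{z^2-M^2}{2}\ \le\ kI.\tag{10}$$

We first record two bounds. Because $M\ge w\ge0$,
$$\Big(J-\frac{w^2}2\Big)-\Big(YM-\frac{M^2}2\Big)=\frac{Y^2-2Y(M-w)+M^2-w^2}{2}\ \ge\ \frac{(Y-M+w)^2}{2}\ \ge 0.$$
Together with $L\le M$, this yields
$$\Lambda\ \le\ 2J+\frac{z^2-w^2}2\ =\ 3J-\frac{(Y+w)^2-z^2}{2}.\tag{11}$$

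Next, let $y>0$, and consider an update $i$ with $g_i\ge y$. Then $i>j_{p-1}$. If it belongs to marked run $p-1$, Lemma 7 gives $g_i+s_i\ge w'$ and $s_i\ge L'$. If it belongs to a later run, then $g_i+s_i\ge w'+L'$. Only the second possibility can occur when $y>w'$. Hence
$$r^{\min}(y)\ \ge\ \begin{cases}\max\{w',\,y+L'\}, & 0<y\le w',\\ w'+L', & y>w'.\end{cases}\tag{12}$$
In particular, $r^{\min}(y)\ge z$ for all $y>0$.

#### A.2.1 The case $Y<w'+L'$

Here update $j_p$ is generated during the priority run for $j_{p-1}$. That run is therefore marked run $p$, and $Y+w=w'+L'$. Inequality (11) gives $\Lambda\le3J-w'L'$. Inequality (12) gives $I\ge J-B$, where
$$B=\int_0^{w'}\min\{L',\,w'-y\}\,dy .$$

If $w'\le L'$, then $4B=2w'^2\le2w'L'$. If $w'>L'$, then
$$4B=4w'L'-2L'^2\le \frac{w'^2}2+2w'L',$$
because the difference between the two sides is $(w'-2L')^2/2$.

Since $Y\ge w'$, we also have $J\ge\int_0^{w'}(w'+L'-y)\,dy=w'^2/2+w'L'$. In both cases, therefore, $4B\le J+w'L'$. It follows that
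$$\Lambda\le3J-w'L'\le4(J-B)\le4I\le kI .$$

#### A.2.2 The case $Y\ge w'+L'$

Here $Y\ge z$. Let $H=\max\{z,M\}\le P$. Either $H=M$, or $M\le H=z\le Y$. Since $x\mapsto Yx-x^2/2$ is increasing for $x\le Y$, in both cases
$$YL-\frac{M^2}2\ \le\ YH-\frac{H^2}2.\tag{13}$$

*Step 1: a staircase below $r^{\min}$.* Renumber the updates after $j_{p-1}$ as $1,2,\dots$, and let $m$ be the first marked one. Since $P\le1+kd$, we have $m\le k$, and every $i<m$ satisfies
$$s_i>1+di\ \ge\ \frac{iP}k\ \ge\ \frac{iH}k.$$
Update $m$ belongs to marked run $p$. So $g_i+s_i\ge Y+w$ for all $i\ge m$, by Lemma 7.

Set $t_0=0$, and $t_i=\max\{g_i,\,z-H/k\}$ for $1\le i<m$. These points are nondecreasing and lie in $[0,Y]$. For $y>t_{m-1}$, we have $r^{\min}(y)\ge Y+w$. We claim that, for $1\le i<m$ and $y>t_{i-1}$,
$$r^{\min}(y)\ \ge\ \min\Big\{t_i+\frac{iH}k,\ Y+w\Big\}.\tag{14}$$
For $i=1$, this follows by combining $r^{\min}(y)\ge\min\{g_1+H/k,\,Y+w\}$ with $r^{\min}(y)\ge z$. For $i\ge2$, an update generated at or after $y$ has number at least $i$, and generation time at least $\max\{g_i,y\}\ge t_i$. If its number is below $m$, its size is at least $iH/k$. Otherwise it cannot be delivered before $Y+w$. This proves (14).

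The indices $1\le i<m$ with $t_i+iH/k\le Y+w$ form an initial segment $1,\dots,q$, possibly with $q=0$. Define
$$x_0=Y-t_q,\qquad x_i=t_i-t_{i-1}\ \ (1\le i\le q),\qquad x_i=0\ \ (q<i<k).$$
These $k$ numbers are nonnegative and sum to $Y$. The bounds above give $r^{\min}\ge t_i+iH/k$ on $(t_{i-1},t_i]$ for $i\le q$, and $r^{\min}\ge Y+w$ on $(t_q,Y]$. Integrating,
$$kI\ \ge\ \frac k2\sum_{i=0}^{k-1}x_i^2+H\sum_{i=1}^{k-1}i\,x_i+kwx_0.\tag{15}$$

*Step 2: removing $w$.* Let $u_0\ge u_1\ge\dots\ge u_{k-1}$ be the $x_i$ in decreasing order. If $q\ge1$, then $x_1=t_1\ge z-H/k$. If $q=0$, then $x_0=Y\ge z$. Since $k\ge 4$, in both cases
$$u_0\ge z-H/4.\tag{16}$$

We have the identity
$$H\sum_{i\ge1}ix_i+kwx_0-Yw=(H-w)\sum_{i\ge1}ix_i+w\Big(\sum_{i\ge1}(i-1)x_i+(k-1)x_0\Big).$$
Each of the two linear forms on the right assigns the coefficients $0,1,\dots,k-1$ to the $x_i$ in some order. By the rearrangement inequality, each is at least $\sum_i iu_i$. Since $0\le w\le H$, (15) implies
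$$kI-Yw\ \ge\ \frac k2\sum_iu_i^2+H\sum_i iu_i .$$
Write $\bar u=Y/k$. Combining the last inequality with (13) and the definition of $\Lambda$, we get
$$kI-\Lambda\ \ge\ \frac k2\sum_i(u_i-\bar u)^2+H\sum_i(i-1)u_i+\frac{H^2-z^2}{2}.\tag{17}$$

*Step 3: completing the square.* Since $k\ge4$, we can define
$$(v_0,\dots,v_{k-1})=(H+z)\cdot\big(-1,\,0,\,\tfrac12,\,\tfrac12,\,0,\dots,0\big).$$
Comparing coefficients and using $z\le H$ gives $H\sum_i(i-1)u_i\ge\sum_iv_iu_i+zu_0$. The $v_i$ sum to zero, so $\sum_iv_iu_i=\sum_iv_i(u_i-\bar u)$. Moreover,
$$\frac k2\sum_i(u_i-\bar u)^2+\sum_iv_i(u_i-\bar u)\ \ge\ -\frac1{2k}\sum_iv_i^2\ \ge\ -\frac{3(H+z)^2}{16}.$$
Substituting these bounds and (16) into (17),
$$kI-\Lambda\ \ge\ -\frac{3(H+z)^2}{16}+z\Big(z-\frac H4\Big)+\frac{H^2-z^2}2\ =\ \frac{5(H-z)^2}{16}\ \ge\ 0 .$$
This proves (10) in the second case, and completes the proof of Lemma 9. ∎

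## B Proof of Theorem 10

*Upper bound.* Regard every update as marked, and every run of SRPT$^L$ as a priority run. Then Lemma 7 holds for SRPT$^L$. So do the definitions in Appendix A.2, the reduction of (9) to (10), and inequality (11). None of these uses step 2(b) or a bound on the sizes.

Every update after $j_{p-1}$ now belongs to marked run $p$ or to a later run. Hence $r^{\min}(y)\ge Y+w$ on $(0,Y]$, and so $I\ge J$. Since $Y+w\ge z$, inequality (11) gives $\Lambda\le3J\le3I$. Thus (9) holds with $3$ in place of $k$, and summing over $p$ gives the bound.

*Lower bound.* Let $0<\eta<1/4$. For every integer $n\ge0$, generate the three updates
$$(n,\ 1-2\eta),\qquad(n+1-4\eta,\ 3\eta),\qquad(n+1-3\eta,\ 2).$$
SRPT$^L$ starts the first at time $n$. When the other two are generated, the first has remaining size $2\eta$ and $\eta$, respectively, so it is not preempted. After delivering it, SRPT$^L$ starts the third, which is preempted at time $n+1$.

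Thus SRPT$^L$ delivers only the first update of each triple, and its average AoI is $(1-2\eta)+1/2$. Sending only the second update of each triple gives average AoI $3\eta+1/2$. The ratio tends to $3$ as $\eta\to0$. ∎

## C Proof of Theorem 11

*Part 1.* Make two copies of each update. Run SRPT at rate $1$ on the first copies, and SRPT$^L$ at rate $\epsilon$ on the second copies. An update is delivered as soon as either copy is. The first stream ensures $N_\pi(t)\le N_{\mathrm{SRPT}}(t)$.

The second stream is equivalent to a unit-speed channel with sizes $s_i/\epsilon$. For $g_i\ge y$, we have $g_i+s_i/\epsilon-y\le(g_i+s_i-y)/\epsilon$. So scaling the sizes multiplies $A^{\min}(T)$ by at most $1/\epsilon$. Theorem 10 now gives $A_\pi(T)\le(3/\epsilon)A^{\min}(T)$.

*Part 2.* Let $n=\lfloor P\rfloor\ge 2$. We use a periodic input with period $3n^3$ and two phases.

1. In the build phase $[0,n^3)$, a burst of $n^2$ unit updates is generated at each multiple of $n^2$. One large update of size $n$ is generated at each remaining multiple of $n$.
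2. In the drain phase $[n^3,3n^3)$, one unit update is generated every two time units, starting at time $n^3$.

The two unit-speed benchmark policies from the proof of Theorem 4 remain feasible. The first accumulates AoI at most $3n^2/2$ in each of the $n^2$ slots of the build phase, and $O(n^3)$ in the drain phase. The second never has more than $2n^2$ pending updates, and ends each period with none. Hence the optimal costs per period are at most $\frac32n^4+O(n^3)$ for AoI and $6n^5$ for flow time.

Fix a schedule with speed $1+\epsilon$, and fix a period. Let $D$ be the number of its large updates that are delivered by time $n^3$, and set $f=(n+D)/n^2$. Cut the build phase into $n+D$ intervals, as in the proof of Theorem 4. By the Cauchy–Schwarz inequality, the AoI integral over the period satisfies
$$A\ \ge\ \frac{(n^3)^2}{2(n+D)}=\frac{n^4}{2f}.$$

At time $n^3$, the unit updates have total remaining size at least
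$$X=(nD-\epsilon n^3)^+=n^3\big(f-\epsilon-1/n\big)^+\le n^3 .$$
Their total remaining size falls at rate at most $2$, and is at most the number of pending unit updates. Hence the flow time accumulated in the period satisfies $F\ge X^2/4$.

Both lower bounds are convex in $f$. Let $\bar f_K$ be the expected average of $f$ over the first $K$ periods. Jensen's inequality and the AoI guarantee give
$$\liminf_{K\to\infty}\bar f_K\ \ge\ \frac1{3\beta}-O(1/n).$$
Applying Jensen's inequality to the bound on $F$, and dividing by $6n^5$, we obtain for large $n$
$$\alpha\ \ge\ \frac n{24}\Big(\frac1{3\beta}-\epsilon-O(1/n)\Big)^2 .$$
Since $n=\lfloor P\rfloor$, this is the claim. ∎
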